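# Shallow RNNs with Random Initial States: Optimal Error Growth for Smooth, Stable Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow RNN (ShaRNN) cuts a sequence of length $T$ into $n=T/k$ bricks, summarizes each brick independently, and combines the summaries with a second RNN. Dennis et al. (2019) give the error bound $\epsilon MT$ for imitating a fully recurrent network whose brick maps have $M$-th derivative of order $\epsilon M!$. We show that starting the first layer from random states makes the error sublinear in the number of bricks. Fix the hidden dimension $d$ and $M\ge2$. Suppose, in addition to their assumptions, that gradients stay bounded along the true trajectory and that $\epsilon n^2\le1$. Then a first layer of width $O(w)$ has expected error $O(\epsilon\, g(n)\,w^{-M/d})$, where $g(n)$ is $\sqrt n$, $\sqrt{n\log 2n}$ or $n^{1-M/d}$ according as $2M>d$, $2M=d$ or $2M<d$. For $k=\sqrt T$ and $2M>d$, this replaces $\epsilon MT$ by $O(\epsilon T^{1/4})$. For $\epsilon n\le1$ and summaries of $W\ge C\log(2/\epsilon)$ bits, we determine the optimal worst-case error over a class of smooth, stable RNNs up to constants. It is $\epsilon\, g(n)W^{-M/d}$ with shared randomness and $\epsilon nW^{-M/d}$ without. We also show that the gradient assumption cannot be dropped.

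## 1 Introduction

We study how accurately a recurrent network can be imitated when its recurrence is cut into short independent pieces. The ShaRNN architecture of Dennis et al. [1] does this to allow parallel inference and to reuse work across sliding windows. The difficulty is that the first layer must summarize a brick without knowing the state in which the original network enters it.

The main approximation result of [1], its Claim 3, uses Taylor expansion. Each brick is summarized by its derivatives of order less than $M$ at the initial state. Each brick then contributes an error of order $\epsilon$, and the stated total is $\epsilon MT$. Such a guarantee has content only together with a limit on width, since a wide enough first layer could copy its input. We therefore ask for the best error at a given summary size.

**Random initial states.** We expand each brick around a uniformly random state, keep an $M$-th order term, and multiply that term by a geometric weight. The resulting prediction is nearly unbiased at every entering state. Errors from different bricks then cancel to a large extent, even though they pass through nonlinear dynamics.

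**Theory.** Let $d$ be the hidden dimension and let $n=T/k$ be the number of bricks. Put

$$
g(n)=\begin{cases}\sqrt n,&2M>d,\\ \sqrt{n\log 2n},&2M=d,\\ n^{1-M/d},&2M<d.\end{cases}\tag{1}
$$

Throughout, $d$ and $M\ge2$ are fixed and constants depend on them. Our contributions are as follows.

- **Sublinear error.** Assume the hypotheses of [1], bounded gradients along the true trajectory, and $\epsilon n^2\le1$. Then width $O(w)$ gives expected error $O(\epsilon g(n)w^{-M/d})$ on every such input (Claim 2). For $k\ge\sqrt T$, the condition on $\epsilon$ holds whenever the bound of [1] is nontrivial. If stability holds in a tube around the trajectory, $\epsilon$ need not be small (Claim 3).
- **Optimality.** For $\epsilon n\le1$, no scheme with $W$-bit summaries beats order $\epsilon g(n)W^{-M/d}$ on all smooth, stable RNNs, and no deterministic scheme beats order $\epsilon nW^{-M/d}$. Both rates are attained once $W\ge C\log(2/\epsilon)$ (Claim 4).
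- **The added assumption is needed.** Under the hypotheses of [1] alone, read as conditions on the given input, short summaries can incur constant error while $\epsilon MT\to0$ (Claim 5).

The paper is theoretical and reports no experiments. The gain over deterministic summaries is largest when $2M>d$, and is only a factor $n^{M/d}$ when $2M<d$.

## 2 Related Work

**Shortening recurrence.** Miller and Hardt [2] truncate the history of a contractive RNN. The Taylor construction of [1] is meant to avoid contraction, and is our starting point. Parallel Newton methods [3, 4] evaluate nonlinear RNNs by repeated passes over the sequence, whereas we read each brick once. Merrill et al. [5] give complexity-theoretic obstacles to parallelizing general nonlinear RNNs.

**Parallel-in-time integration.** Nievergelt [6] proposed solving each time slice from a grid of initial values and interpolating. Barker [7] analyzes this method by adding the errors of the slices. Our deterministic upper bound is essentially their argument, and we do not claim it as new. Stochastic parareal [8, 9] also propagates random initial values, but it chooses them from earlier iterates of a multi-pass method. Randomized Runge–Kutta methods [10] obtain cancellation by sampling time. Optimal deterministic and randomized ODE solvers are studied in [11, 12], with cost measured by information about the vector field.

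**Tools we borrow.** Our estimator is a Monte Carlo evaluation of Sobolev's integral representation by averaged Taylor polynomials [13, Chapter 4]. Smoothness thresholds at half the dimension are familiar in Monte Carlo complexity; see [14, 15]. We encode neighboring polynomials as Kolmogorov and Tikhomirov do [16]. Our lower bounds start from Shamir's hide-and-seek problem [17] and use chi-square contraction as in [18]. The case $2M=d$ also uses a Calderón–Zygmund type stopping rule. To our knowledge, the resulting sharp rates for composing independently summarized maps are new.

## 3 Problem Formulation and Proposed Method

Let $h_t=\mathcal R(h_{t-1},x_t)\in\mathbb R^d$ be an RNN with $h_0=0$, whose cell is $C^M$ in the state. (The hidden dimension is called $\hat d$ in [1].) Let $T=nk$ with $n\ge2$, and let $B_1,\dots,B_n$ be the consecutive bricks of $k$ inputs. Define

$$
F_j=\mathcal R(\cdot,B_j),\qquad z_j=h_{jk},\qquad \Phi_{i,j}=F_j\circ\dots\circ F_{i+1},\qquad \Phi_{j,j}=\mathrm{id}.
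$$

We use the maximum norm on $\mathbb R^d$ and the induced norms on derivatives. Put $K=[-1,1]^d$. The letters $C,c$ denote positive constants depending only on $d$ and $M$.

The following conditions concern a given input sequence. The first is the hypothesis of [1, Claim 3], after translating and rescaling the state.

**(A1) Smoothness.** For some $\epsilon>0$ and $\Gamma\ge1$, every $j$ satisfies
$$\|z_j\|\le\tfrac12,\qquad \sup_K\|\nabla^MF_j\|\le\epsilon M!,\qquad \|\nabla^qF_j(0)\|\le\Gamma q!\quad(1\le q<M).$$

**(A2) Bounded gradients.** $\|\nabla\Phi_{i,j}(z_i)\|\le G$ for all $1\le i\le j\le n$.

The matrices in (A2) are those computed by backpropagation. They need not decay, so the network may have long memory. We also use a neighborhood version.

**(A3) Stability in a tube.** For some $\rho\in(0,\frac12]$, we have $\|\nabla\Phi_{i,j}(h)\|\le L$ and $\|\nabla^2\Phi_{i,j}(h)\|\le H$ whenever $1\le i\le j\le n$ and $\|h-z_i\|\le\rho$.

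### 3.1 Randomized ShaRNN

Choose an integer $m\ge1$ and divide $K$ into $w=m^d$ equal cubes, called cells.

**First layer.** For each brick, independently, draw one uniform offset. Used in every cell $D$, it gives a uniform point $y_D\in D$. Run $\mathcal R$ over the brick from each $y_D$, carrying the derivatives of order at most $M$ with respect to the starting point. As noted in [1], the chain rule makes this computation recurrent. All bricks use the same weights, and only their initial states differ.

**Second layer.** Given $h\in K$, select a cell $D\ni h$ by a fixed rule and put $y=y_D$. Define

$$
\sigma=\min\{s\in[0,1]:y\in h+s(D-h)\}.
$$

For a cube, $\sigma$ is a maximum of $d$ ratios of coordinate differences. For a brick map $F$, put

$$
P_y(h)=\sum_{q<M}\frac{\nabla^qF(y)[(h-y)^{\otimes q}]}{q!},\qquad V(y)=\frac{\nabla^MF(y)[(h-y)^{\otimes M}]}{M!},
$$

$$
\widehat F(h)=P_y(h)+\frac Md\big(\min\{\sigma^{-d},n\}-1\big)V(y).\tag{2}
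$$

The second layer starts at $\hat z_0=0$ and sets $\hat z_j=\mathrm{clip}_K(\widehat F_j(\hat z_{j-1}))$, with coordinatewise clipping.

The *deterministic variant* takes $y_D$ to be the center of $D$ and omits the last term of (2).

### 3.2 Size and streaming

**Claim 1.** *The first layer has width $O(w)$, and the second uses $O(1)$ operations and lookups per brick. If one update of the derivatives costs $O(1)$, sliding the window by one brick costs $O(wk+n)$. Under (A1) with $\epsilon\le1$, each summary can be rounded to $C(w+\log(2\Gamma/\epsilon))$ bits, not counting the shared random offset. All upper bounds below remain valid after this rounding, with different constants.*

It also suffices to carry just one randomly chosen partial derivative of order $M$ (Appendix A.1). With $w=1$, the first layer then holds as many Taylor coefficients as that of [1], one further vector in $\mathbb R^d$, and its random seed.

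## 4 Analysis

All proofs are in Appendix A. Expectations are over the network's random choices, for a fixed input. Put

$$\eta=\epsilon\, g(n)\,w^{-M/d}.$$

**Claim 2 (Main result).** *Assume (A1) and (A2). Suppose that $\epsilon n^2\le1$, or that $M=2$ and $\epsilon n\le1$. Then*

$$
\mathbb E\|\hat z_n-h_T\|\le A\,\epsilon\, g(T/k)\,w^{-M/d},
$$

*where $A$ depends only on $d,M,\Gamma,G$.*

The bound $\epsilon MT$ improves on the constant prediction $0$ only if $\epsilon T\le1$. For $k\ge\sqrt T$, that implies $\epsilon n^2\le1$. At the brick size $k=\sqrt T$ recommended in [1], and at constant width, the factor $T$ becomes

$$
T^{1/4}\ \ (2M>d),\qquad T^{1/4}\sqrt{\log T}\ \ (2M=d),\qquad T^{1/2-M/(2d)}\ \ (2M<d).
$$

Adding up the errors of the bricks would give $T^{1/2}$ in all three cases.

Claim 2 follows from a bound that places no restriction on $\epsilon$.

**Claim 3.** *Assume (A1) and (A3), and put $\Delta=L\eta+H\eta^2$. For all $t>0$,*

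$$
\Pr\big(\|\hat z_n-h_T\|>Ct\Delta\big)\le Ce^{-t}+Cne^{-c\rho/\Delta},
$$

$$
\mathbb E\|\hat z_n-h_T\|\le C\Delta+Cne^{-c\rho/\Delta}.
$$

*The deterministic variant has error at most $CL\rho^{-1}\epsilon nw^{-M/d}$.*

For example, suppose $\epsilon,L,H,\rho^{-1}=O(1)$ and $2M>d$. Error $O(1/\log^2T)$ is then reached with $w=\tilde O(n^{d/(2M)})$. If these assumptions hold at $n\asymp T^{2M/(4M-d)}$, Claim 1 gives cost $\tilde O(T^{2M/(4M-d)})=o(T)$ per window. The same calculation with the deterministic bound requires $M>d$.

**Lower bounds.** A *$W$-bit scheme* maps each brick to $W$ bits and computes its output from the $n$ messages. The encoders and decoder are arbitrary measurable maps, which may depend on the RNN and on the position of the brick. In a randomized scheme they share an unlimited random seed, independent of the input.

Call an RNN *$\epsilon$-regular* if every input of length $T$ satisfies (A1) with $\Gamma=3$ and (A3) with $L=3$, $H=1$, $\rho=\frac12$. It then satisfies (A2) with $G=3$.

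**Claim 4 (Optimality).** *Let $n\ge2$, $k,W\ge1$ and $0<\epsilon\le1$, with $\epsilon n\le W^{(M-2)/d}$. There is an $\epsilon$-regular RNN for which:*

*(a) every deterministic $W$-bit scheme has error at least $c\,\epsilon nW^{-M/d}$ on some input;*

*(b) every randomized $W$-bit scheme has, on some input, error at least $c\,\epsilon g(n)W^{-M/d}$ with probability at least $1/4$.*

*If also $W\ge C\log(2/\epsilon)$, the schemes of Section 3 attain both rates, up to constants, on every $\epsilon$-regular RNN. For the randomized scheme this refers to expected error.*

The condition on $\epsilon$ holds for every $W$ when $\epsilon n\le1$. The hard RNN is a general smooth cell, as allowed in [1, Claim 3], and its input alphabet grows with $n$ and $W$.

Finite precision is not essential. Suppose the first layer reports exact values and derivatives of each brick map at $W$ points, possibly chosen adaptively. Then (a) still holds, and (b) holds with $n^{\max\{1/2,\,1-M/d\}}$ in place of $g(n)$. In particular, for $\epsilon n\le1$, no second layer placed on the first layer of [1] has worst-case error below order $\epsilon n$. We prove the extra logarithm at $2M=d$ only for bit-limited summaries.

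**Why stability is assumed.** The proof in [1] multiplies the incoming error by $O(M\epsilon)$ at each brick. That factor does not follow from (A1), because a brick can double errors while having zero $M$-th derivative.

**Claim 5.** *Let $0<\epsilon\le1$ and $n\ge C\log(2W/\epsilon)$. There are an RNN and a set of inputs, each satisfying (A1) with $\Gamma=3$, such that every randomized $W$-bit scheme has error at least $1/4$ with probability at least $3/8$ on one of them. The same holds for first layers that report exact derivatives at $W$ points.*

Taking $W=1$, $k=n$ and $\epsilon=2^{-\sqrt n}$ gives constant error while $\epsilon MT\to0$.

**Case study with FastRNN.** For the cell of [19], stability follows from bounds on the parameters.

**Claim 6.** *Let $h_t=\beta h_{t-1}+\alpha\varphi(Uh_{t-1}+U'x_t+b_0)$. Suppose that $T|\alpha|$, $T|1-\beta|$, $\|U\|$, $\|U'x_t+b_0\|$ and $|\varphi(0)|$ are bounded by a constant, and that $\varphi\in C^M$ has bounded derivatives of orders $1,\dots,M$. After rescaling the state by a constant,*

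$$\mathbb E\|\hat z_n-h_T\|=O\big(n^{-1}g(n)\,w^{-M/d}\big).$$

For tanh or swish we may choose $M>d/2$ and obtain $O(\sqrt{k/T}\,w^{-M/d})$. Here $\epsilon$ is of order $k/T$, so the bound $\epsilon MT$ does not tend to zero. A bound of $\epsilon$ is stated for FastRNN in [1, Claim 4], but its proof appeals to [1, Claim 3], which carries the factor $T$.

## A Proofs

### A.1 One brick

Put $b=\epsilon(2/m)^M=2^M\epsilon w^{-M/d}$.

**Lemma 1.** *Let $\|\nabla^MF\|\le\epsilon M!$ on $K$. For each fixed $h\in K$, the error $\xi=\widehat F(h)-F(h)$ satisfies*

$$
\|\mathbb E\xi\|\le C_1\eta/n,\qquad \mathbb E\|\xi\|^2\le C_1\eta^2/n,\qquad \|\xi\|\le C_1\eta\ \text{ always},\tag{3}
$$

*where $C_1=C_1(d,M)\ge1$. This remains true if $P_y(h)$ and $V(y)$ are replaced by estimates that are unbiased given $y$, provided that the first is within $Cb$ of $P_y(h)$ and the second has norm at most $Cb\sigma^M$.*

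*Proof.* The sets $h+s(D-h)$ increase with $s$ and have volume $s^d|D|$. Hence $\sigma^d$ is uniform on $[0,1]$. Also $\|h-y\|\le2\sigma/m$, so

$$\|V(y)\|\le b\sigma^M,\qquad \|P_y(h)-F(h)\|\le b\sigma^M.$$

For $x\in D$, Taylor's formula with integral remainder reads

$$
F(h)=P_x(h)+M\int_0^1V(h+s(x-h))\,\frac{ds}{s}.
$$

The integrand satisfies $\|V(h+s(x-h))\|\le bs^M$. Thus the range $s<s_0:=n^{-1/d}$ contributes at most $bn^{-M/d}$ in norm.

Now average over uniform $x\in D$. A change of variables gives

$$\mathbb E_xV(h+s(x-h))=s^{-d}\,\mathbb E_y[V(y)\mathbf 1\{\sigma\le s\}].$$

Moreover,

$$M\int_{s_0}^1s^{-d-1}\mathbf 1\{\sigma\le s\}\,ds=\frac Md\big(\min\{\sigma^{-d},n\}-1\big).$$

Comparing with (2), we get $\|\mathbb E\xi\|\le bn^{-M/d}\le bg(n)/n$.

Write $\gamma=M/d$ and $t=\sigma^d$. With or without the permitted replacements,

$$\|\xi\|\le Cb\big(1+t^\gamma\min\{1/t,n\}\big).$$

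This is at most $Cb\max\{1,n^{1-\gamma}\}\le Cbg(n)$. Finally,

$$
\int_0^1t^{2\gamma}\min\{t^{-2},n^2\}\,dt=\frac{n^{1-2\gamma}}{1+2\gamma}+\int_{1/n}^1t^{2\gamma-2}\,dt\le C\,\frac{g(n)^2}{n},
$$

and $g(n)^2\ge n$. The replacements do not change $\mathbb E\xi$, since (2) is linear in them. ∎

To carry only one derivative of order $M$, write $V(y)=\sum_{|\alpha|=M}\partial^\alpha F(y)(h-y)^\alpha/\alpha!$. Choose one summand uniformly and multiply it by the number of summands. Lemma 1 applies. Updating $\partial^\alpha$ requires only that derivative and derivatives of lower order, so the first layer is still recurrent.

**Proof of Claim 1.** The first layer holds $wd\binom{d+M}{d}$ coefficients and the offset. Formula (2) reads the coefficients of one cell. Summaries do not depend on the window, so a shift requires one new summary and one run of the second layer.

For rounding, write $P_{y_D}$ in the coordinates $m(h-c_D)$, where $c_D$ is the center of $D$. Round each coefficient, without bias, to one of the two neighboring multiples of $b$. Round each scalar partial derivative of order $M$, without bias, to $\pm\epsilon M!$. Use fresh randomness for each brick. Lemma 1 still applies, and the derivatives of order $M$ take $O(w)$ bits.

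List the cells so that consecutive cells share a face. Each rounded polynomial is within $Cb$ of $F$ on its own cell and on the adjacent cells. Norms on polynomials of degree less than $M$ are equivalent. Consequently, given one rounded polynomial, the next has at most $C$ possible coefficient vectors.

By (A1) and Taylor's theorem, $\|F\|\le C\Gamma$ on $K$. The first polynomial therefore takes $C(\log(2\Gamma/\epsilon)+\log w)$ bits. Adding these counts proves the bound.

For the deterministic variant, round to the nearest multiple of $b$. Its error on one brick remains at most $Cb$. The proofs below use only this fact and (3). ∎

### A.2 Combining bricks

**Proof of Claim 3.** The error never exceeds $2$. If $C_1\eta>\rho/2$, then $\rho/\Delta\le2C_1$ because $L\ge1$, and the two randomized bounds hold for large enough $C$. So assume $C_1\eta\le\rho/2$.

Put

$$p_i=F_i(\hat z_{i-1}),\qquad \xi_i=\widehat F_i(\hat z_{i-1})-p_i.$$

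Conditionally on the randomness of the earlier bricks, $p_i$ is fixed and $\xi_i$ satisfies (3). Let $\tau$ be the first $i$ with $\|p_i-z_i\|>\rho/2$, or $n+1$ if there is none. The event $\{i<\tau\}$ is determined by the bricks before $i$. On this event, the segment from $p_i$ to $p_i+\xi_i$ lies within $\rho$ of $z_i$. It is therefore contained in $K$, and no clipping occurs.

For $i\le j$, define

$$
X_{i,j}=\mathbf 1\{i<\tau\}\big(\Phi_{i,j}(p_i+\xi_i)-\Phi_{i,j}(p_i)\big),\qquad Z_j=\sum_{i\le j}X_{i,j}.
$$

Let $\Lambda=C_1\Delta$, let $X$ be one coordinate of $X_{i,j}$, and let $\mathbb E'$ denote expectation given the bricks before $i$. By (A3), (3), and a second-order expansion at $p_i$,

$$
|X|\le\Lambda,\qquad |\mathbb E'X|\le\frac{C_1(L\eta+H\eta^2/2)}{n}\le\frac\Lambda n,\qquad \mathbb E'X^2\le\frac{\Lambda^2}{n}.
$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E'e^{\pm X/\Lambda}\le1+2/n$. Iterating over $i$ and applying Markov's inequality to each coordinate gives

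$$\Pr(\|Z_j\|>t\Lambda)\le2d\,e^{2-t}.\tag{4}$$

We have $p_1=z_1$, and $\Phi_{i,j}(\hat z_i)=\Phi_{i+1,j}(p_{i+1})$ for $i<j$. The sums therefore telescope:

$$Z_j=p_j-z_j\ \text{ on }\{\tau=j\},\qquad Z_n=\hat z_n-z_n\ \text{ on }\{\tau>n\}.$$

The first identity and (4) give $\Pr(\tau\le n)\le2dn\,e^{2-\rho/(2\Lambda)}$. The second identity and (4) then give the tail bound. The mean bound follows from

$$\mathbb E\|\hat z_n-z_n\|\le\mathbb E\|Z_n\|+2\Pr(\tau\le n).$$

In the deterministic variant, $\|\xi_i\|\le Cb$. If $CLnb\le\rho$, the same telescoping shows by induction that $\|p_j-z_j\|\le CL(j-1)b$ and $\|\hat z_j-z_j\|\le CLjb$. Otherwise the trivial bound $2$ suffices. ∎

We record when the exponential term can be absorbed.

**Lemma 2.** *In Claim 3, suppose that $L$, $H\rho$ and $1/(n\rho)$ are at most $A_0$, and that $\eta/\rho\le A_0g(n)/n$. Then $\mathbb E\|\hat z_n-h_T\|\le A\eta$, where $A$ depends only on $A_0,d,M$.*

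*Proof.* We allow $A$ to change between occurrences. Put $a=\min\{1/3,M/d\}$, so that $g(n)/n\le Cn^{-a}$. Then $H\eta=(H\rho)(\eta/\rho)\le A$, and hence $\Delta\le A\eta$.

Let $x=\rho/\eta$. Since $n\le(Ax)^{1/a}$, the quantity $n^2xe^{-x/A}$ is bounded. Thus

$$ne^{-c\rho/\Delta}\le\frac{A}{nx}=\frac{A\eta}{n\rho}\le A\eta.\qquad ∎$$

**Lemma 3.** *Suppose that $\|z_j\|\le\frac12$ and $\sup_K\|\nabla^2F_j\|\le\kappa$ for all $j$, and that (A2) holds. Then (A3) holds with*

$$L=2G,\qquad H=8n\kappa G^3,\qquad \rho=\frac1{8G^3(1+n\kappa)}.$$

*Proof.* Note that $G\ge1$, and put $\rho_0=2G\rho$. We first prove, by induction on $j\ge i$, that $\|\nabla\Phi_{i,j}\|\le2G$ within distance $\rho_0$ of $z_i$.

Take $h$ in this ball and write $u_t=\Phi_{i,t}(h)$. For $t<j$, the induction hypothesis gives $\|u_t-z_t\|\le2G\rho_0\le\frac12$, so $u_t\in K$. The identity

$$
\nabla\Phi_{i,j}(h)-\nabla\Phi_{i,j}(z_i)=\sum_{t=i+1}^j\nabla\Phi_{t,j}(z_t)\big(\nabla F_t(u_{t-1})-\nabla F_t(z_{t-1})\big)\nabla\Phi_{i,t-1}(h)
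$$

bounds the left side by $4n\kappa G^3\rho_0\le G$. This completes the induction.

If $\|h-z_i\|\le\rho$, then $\|u_t-z_t\|\le\rho_0$ for all $t\ge i$. The chain rule gives

$$
\nabla^2\Phi_{i,j}(h)=\sum_{t=i+1}^j\nabla\Phi_{t,j}(u_t)\,\nabla^2F_t(u_{t-1})\big[\nabla\Phi_{i,t-1}(h),\nabla\Phi_{i,t-1}(h)\big].
$$

Each term has norm at most $8\kappa G^3$. ∎

**Proof of Claim 2.** For $M=2$, take $\kappa=2\epsilon$. For $M\ge3$, (A1) and Taylor's theorem allow $\kappa=C\Gamma$. In either case of the claim, $\epsilon n(1+n\kappa)\le C\Gamma$.

The parameters of Lemma 3 then satisfy $H\rho\le1$, $1/(n\rho)\le C\Gamma G^3$, and

$$\eta/\rho\le8G^3\,\epsilon n(1+n\kappa)\,\frac{g(n)}n\le C\Gamma G^3\,\frac{g(n)}n.$$

Apply Lemma 2. ∎

### A.3 Residual cells

**Lemma 4.** *Let $\Phi=(\mathrm{id}+v_S)\circ\dots\circ(\mathrm{id}+v_1)$, where $\|\nabla^qv_t\|\le\alpha$ on $\mathbb R^d$ for $1\le q\le M$. If $S\alpha\le A_0$, then $\|\nabla\Phi\|\le e^{S\alpha}$ and $\|\nabla^q\Phi\|\le AS\alpha$ for $2\le q\le M$. Here $A$ depends only on $A_0$ and $M$.*

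*Proof.* Let $\Phi_t$ be the composition of the first $t$ maps. The first derivative has norm at most $(1+\alpha)^t$.

For $q\ge2$, the chain rule writes $\nabla^q\Phi_t$ as $(I+\nabla v_t)\nabla^q\Phi_{t-1}$ plus a bounded number of other terms. Each other term contains one derivative of $v_t$ and derivatives of $\Phi_{t-1}$ of order less than $q$. By induction on $q$,

$$\|\nabla^q\Phi_t\|\le(1+\alpha)\|\nabla^q\Phi_{t-1}\|+A\alpha.$$

Iterate from $\nabla^q\Phi_0=0$. ∎

**Proof of Claim 6.** The assumptions give $\|h_t\|\le(1+O(1/T))\|h_{t-1}\|+O(1/T)$. So the states are bounded, and a constant rescaling puts them in $[-\frac12,\frac12]^d$.

Each step is the identity plus a map whose derivatives of orders $1,\dots,M$ are $O(1/T)$. Lemma 4, applied to $k$ steps, gives (A1) with $\epsilon=O(1/n)$ and $\Gamma=O(1)$. Applied to at most $T$ steps, it gives (A3) with $L,H=O(1)$ and $\rho=\frac12$. Apply Lemma 2. ∎

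### A.4 Lower bounds

We first isolate the information bound. Let $\mathbb E_0$ denote expectation for a uniform vector of signs $s=(s_i)$, which we call a *table*.

**Lemma 5.** *(i) If $Y$ is a $W$-bit function of $s$, then $\sum_i\mathbb E_0(\mathbb E_0[s_i\mid Y])^2\le2W$.*

*(ii) Let $I$ be a random location and $\theta$ an independent uniform sign. Given $(I,\theta)$, let the tables $s^j$ be independent with density $p_{I,\theta}$ relative to the uniform law. Let $Y_j$ be a fixed function of $s^j$. Suppose that, for both values of $\theta$,*

$$
\sum_j\mathbb E_I\,\mathbb E_0\big(\mathbb E_0[p_{I,\theta}-1\mid Y_j]\big)^2\le\frac1{32}.\tag{5}
$$

*Then every guess of $\theta$ from $I$ and the messages $Y_j$ is wrong with probability at least $3/8$.*

*Proof.* (i) Independence of the signs and Pinsker's inequality give

$$W\log2\ge\mathrm I(s;Y)\ge\sum_i\mathrm I(s_i;Y)\ge\tfrac12\sum_i\mathbb E_0(\mathbb E_0[s_i\mid Y])^2.$$

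(ii) The summands in (5) are average chi-square divergences of the messages from their laws under uniform tables. Relative entropy is at most chi-square divergence and is additive over independent messages. By Pinsker's and Jensen's inequalities, the joint law of the messages is, on average over $I$, within total variation $1/8$ of its law under uniform tables. The average distance between $\theta=1$ and $\theta=-1$ is thus at most $1/4$. ∎

**Proof of Claim 4.** Put $Q=[-\frac12,\frac12]^d$, $\delta=W^{-1/d}$ and $n'=n-1$. The assumption reads $\epsilon n\delta^{M-2}\le1$.

*Step 1: the RNN.* There are two kinds of input. A *reset* $u\in Q$ acts by $\mathcal R(h,u)=u$. A *push* $f$ acts by

$$\mathcal R(h,f)=h+f(h)e_1/k.$$

The pushes are the finitely many smooth functions constructed below. Each is supported in $Q$ and satisfies

$$\|\nabla^qf\|\le c_0\,\epsilon\,\delta^{M-q}\qquad(0\le q\le M),\tag{6}$$

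where $c_0=c_0(d,M)\le1/10$ is small.

A push is a bijection of $\mathbb R^d$ that fixes every point outside $Q$. Hence all states stay in $Q$. Any composition containing a reset is constant. For $k$ pushes, Lemma 4 with $\alpha=c_0\epsilon/k$ gives (A1) with $\Gamma=3$. For at most $nk$ pushes, apply Lemma 4 to derivatives of order at most two, with $\alpha=c_0\epsilon\delta^{M-2}/k$. This gives $L\le3$ and $H\le1$. So the RNN is $\epsilon$-regular.

In every input below, the first brick repeats a reset and each later brick repeats one push. We give the first brick to the decoder for free. For randomized schemes, we fix the seed and use a random input whose law does not depend on the seed. Averaging then yields one input on which the scheme fails with the stated probability.

*Step 2: tables at one scale.* Divide $Q$ into $N\ge W$ equal cubes, with side $\ell=N^{-1/d}$ and centers $q_1,\dots,q_N$. Fix a smooth function $\psi$ supported in the interior of $Q$ and equal to $1$ on $[-\frac14,\frac14]^d$. For $s\in\{\pm1\}^N$, put

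$$f_s(h)=a\sum_is_i\,\psi\big((h-q_i)/\ell\big),\qquad a=c_1\epsilon\ell^M.$$

For small $c_1\le1/4$, condition (6) holds and $na\le c_1\ell^2\le\ell/4$. After a reset to $q_I$, the state therefore stays in the region where the $I$-th bump equals $1$. If brick $j$ uses the table $s^j$, then

$$h_T=q_I+a\sum_{j=2}^ns^j_I\,e_1.\tag{7}$$

*Step 3: deterministic schemes.* Let $N$ be the least $d$-th power that is at least $2W$. For each brick $j\ge2$, some message is shared by at least $2^{N-W}$ tables. At least $N-W\ge N/2$ coordinates are nonconstant on this set of tables.

Some index $I$ is therefore nonconstant for at least $n'/2$ bricks. In those bricks, choose $s_I^j=1$ for one input and $s_I^j=-1$ for another, keeping the messages equal. Use identical tables in the remaining bricks. By (7), the final states differ by at least $an'$. One of the two errors is at least $an'/2\ge c\epsilon nW^{-M/d}$, which proves (a).

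*Step 4: randomized schemes.* Take either $\mu=1$ or $\mu=\min\{1,8/\sqrt{n'}\}$. Let $N$ be the least $d$-th power that is at least $64n'\mu^2W$. Draw $I$ and $\theta$ uniformly, and give the tables density $1+\theta\mu s_I$. By Lemma 5(i), the left side of (5) is at most $2n'\mu^2W/N\le1/32$.

Chebyshev's inequality gives

$$\Pr\Big(\theta\sum_js_I^j<\mu n'/2\Big)\le\frac{4(1-\mu^2)}{\mu^2n'}\le\frac1{16}.$$

Guess $\theta$ by the sign of the first coordinate of the output minus $q_I$. With probability at least $3/8-1/16>1/4$, this guess is wrong and the sum above is at least $\mu n'/2$. The error is then at least

$$a\mu n'/2\ge c\,\epsilon\,\mu n'\,(n'\mu^2W)^{-M/d}.$$

The two choices of $\mu$ give $c\epsilon n^{1-M/d}W^{-M/d}$ and $c\epsilon\sqrt n\,W^{-M/d}$. This proves (b) when $2M\ne d$. It also proves (b) when $2M=d$ and $n$ is bounded by a constant.

On the inputs of Steps 2–4, the value and all derivatives of a brick map at a given point depend on at most one sign of its table. Given the seed, the results of $W$ adaptive evaluations can therefore be reconstructed from $W$ bits. This proves the assertion about exact derivatives made after Claim 4.

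*Step 5: tables at many scales, for $2M=d$.* Assume $n$ is large. Put $m_0=\lceil W^{1/d}\rceil$ and $J=\lfloor(\log_2n)/(2d)\rfloor$. For $1\le r\le J$, divide $Q$ into $N_r=m_0^d2^{rd}$ cubes of side $\ell_r=2^{-r}/m_0$. These partitions are nested, and $\ell_r^M=N_r^{-1/2}$.

Choose a new smooth function $\psi$, supported in the interior of $Q$, such that

$$|\psi|\le1,\qquad u_1\psi(u)\ge0,\qquad \int|\psi|\ge31/32.$$

For a cube $D$ at any level, let $\psi_D$ be the copy of $\psi$ translated and dilated to $D$. Let $\pi_D$ be the Haar function that equals $\pm1$ on the two halves of $D$ in the first coordinate and $0$ elsewhere, signed so that $\pi_D\psi_D=|\psi_D|$. The functions $\pi_D$ are orthogonal in $L^2(Q)$, with squared norm $1/N_r$ at level $r$.

A table now has one sign $s_D$ for each cube at each level. For a constant $\lambda$ chosen below, define $f^{(0)}=0$ and

$$
f^{(r)}=f^{(r-1)}+\frac{\ell_r^M}{\sqrt J}\sum_{D\text{ at level }r}\chi_Ds_D\psi_D,\qquad
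\chi_D=\mathbf 1\Big\{\sup_D\|\nabla^Mf^{(r-1)}\|\le\lambda\Big\}.
$$

The switches $\chi_D$ ensure, by induction, that $\|\nabla^Mf^{(J)}\|\le\lambda+C$. For $q<M$, a geometric sum gives $\|\nabla^qf^{(J)}\|\le CJ^{-1/2}\delta^{M-q}$. Hence $f_s=c_2\epsilon f^{(J)}$ satisfies (6) for small $c_2$, depending on $\lambda$. Also

$$|f_s|\le C\epsilon/\sqrt{JW}.\tag{8}$$

Draw the reset point $u$ uniformly from $Q$, and let $D_r$ be the cube at level $r$ containing it. Draw $\theta$ uniformly. Give the tables density

$$
p_{u,\theta}(s)=\prod_{r=1}^J\big(1+\theta\mu_r\pi_{D_r}(u)s_{D_r}\big),\qquad \mu_r=\frac{2^{rd/2}}{20\sqrt n}.
$$

Since $2^{Jd}\le\sqrt n$, we have

$$\sum_r\mu_r\le1,\qquad \sum_r\mu_r^2\le\frac1{200\sqrt n},\qquad \frac{\mu_r^2}{N_r}\le\frac1{400nW}.$$

We now verify (5), with $I=u$. Split $p_{u,\theta}-1$ into its part linear in the signs and the rest. By orthogonality of the $\pi_D$ and Lemma 5(i), the conditional expectation of the linear part given a message has mean square at most

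$$\frac1{400nW}\sum_D\mathbb E_0(\mathbb E_0[s_D\mid Y])^2\le\frac1{200n}.$$

The rest has mean square

$$\prod_r(1+\mu_r^2)-1-\sum_r\mu_r^2\le\Big(\sum_r\mu_r^2\Big)^2\le\frac1{200^2n},$$

and conditioning cannot increase this. The left side of (5) is therefore at most $2/200+2/200^2<1/32$.

*Step 6: the displacement for $2M=d$.* Condition on $(u,\theta)$. We claim that $\Pr(\chi_{D_r}=1)\ge1/2$ for a suitable $\lambda=\lambda(d,M)$.

Since $\|\nabla^{M+1}f^{(r-1)}\|\le C/\ell_r$,

$$\sup_{D_r}\|\nabla^Mf^{(r-1)}\|\le\|\nabla^Mf^{(r-1)}(u)\|+C.$$

Each entry of $\nabla^Mf^{(r-1)}(u)$ has the form $\sum_{i<r}\alpha_is_{D_i}$. Here $|\alpha_i|\le C/\sqrt J$, and $\alpha_i$ depends only on signs at levels before $i$. This sum is a martingale of variance at most $C$, plus a drift of size at most $C\sum_i\mu_i\le C$. These constants do not depend on $\lambda$, so Markov's inequality proves the claim.

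Another application of Markov's inequality shows that $\sum_r|\psi_{D_r}(u)|\ge J/2$, except on a set of $u$ of probability at most $1/16$. Fix $u$ outside that set. Since $\chi_{D_r}$ is independent of $s_{D_r}$,

$$
\nu:=\theta\,\mathbb Ef_s(u)=\frac{c_2\epsilon}{\sqrt J}\sum_r\ell_r^M\mu_r|\psi_{D_r}(u)|\Pr(\chi_{D_r}=1)\ge c\,\epsilon\sqrt{\frac J{nW}}.
$$

By (8) and Kolmogorov's maximal inequality,

$$
\Pr\Big(\max_j\Big|\sum_{i=2}^j\big(\theta f_{s^i}(u)-\nu\big)\Big|>\frac{n'\nu}4\Big)\le\frac C{J^2}\le\frac1{16}\tag{9}
$$

for large $n$.

It remains to account for the motion of the state. Let $a_t=\theta(h_t-u)_1$ be the signed displacement after the reset brick. Let $\bar a_t$ be the corresponding sum with every push evaluated at $u$. Only the first coordinate moves, and (6) gives $n\|\nabla f_s\|\le1/10$. Hence

$$\max_t|a_t-\bar a_t|\le\tfrac1{10}\max_t|a_t|,\qquad\text{so}\qquad \max_t|a_t-\bar a_t|\le\tfrac19\max_t|\bar a_t|.$$

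The sequence $\bar a_t$ interpolates the partial sums of $\theta f_{s^i}(u)$ linearly. Outside the event in (9), we therefore have $\max_t|\bar a_t|\le5n'\nu/4$ and $\bar a_T\ge3n'\nu/4$. It follows that $a_T\ge n'\nu/2$.

Guess $\theta$ from the output as in Step 4. By Lemma 5(ii), with probability at least $3/8-1/16-1/16=1/4$ the error is at least

$$n'\nu/2\ge c\,\epsilon\sqrt{nJ/W}\ge c\,\epsilon\,g(n)W^{-M/d}.$$

This completes (b).

*Step 7: attainment.* If $W\ge C\log(2/\epsilon)$, Claim 1 allows $w\ge cW$ within the bit budget. Claim 3 gives the deterministic rate. For the randomized rate,

$$\eta\le C\epsilon g(n)W^{-M/d}\le Cg(n)/n,$$

so Lemma 2 applies. ∎

**Proof of Claim 5.** Use the tables of Step 2, with $N$ the least $d$-th power that is at least $64W$. Draw $I$ and $\theta$ uniformly.

The first brick resets the state to $q_I$. The second uses a table that is uniform subject to $s_I=\theta$. Since $a\le\ell/4$, it moves the state to $q_I+\theta ae_1$. The third brick translates by $-q_I$. Each of the next $t$ bricks doubles the state, using $k$ steps $h\mapsto2^{1/k}h$, where $t$ is chosen so that $2^ta\in(\frac14,\frac12]$. All remaining bricks act as the identity. This fits in $n$ bricks, because $t\le C\log(2W/\epsilon)$.

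Every such input satisfies (A1) with $\Gamma=3$. The second brick is covered by Lemma 4, and the others are affine. The final state is $\theta2^tae_1$.

All bricks except the second are determined by $I$. Lemma 5, applied to one table with density $1+\theta s_I$, shows that the sign of the output's first coordinate is wrong with probability at least $3/8$. A wrong sign causes error at least $1/4$. Exact derivatives at $W$ points reduce to $W$ bits as in Step 4. ∎
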